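# The minimax power of two-sample tests for sparse random dot product graphs of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Athreya, Sussman, Lyzinski and Priebe showed that two random dot product graphs can be told apart once the Procrustes distance between their latent positions diverges, provided the dimension is fixed and the eigenvalues are large and well separated. We determine what is possible without these provisos. Consider two independent graphs on $n$ vertices, of dimension at most $d$, with all latent inner products in $[0,\rho]$ and $\delta=n\rho\to\infty$. For $2\le d\le\delta^{3/4}$, the smallest uniformly detectable Procrustes distance has order $d^{1/3}\delta^{1/4}$. If also $\rho\to0$, $d\to\infty$ and $d=o(\delta^{3/4})$, the best worst-case power of a level-$\alpha$ test at distance $r$ is
$$\Phi\Big(\frac{r^6}{16\,d^2\delta^{3/2}}-z_\alpha\Big)+o(1).$$
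Whenever its limit exceeds $\alpha$, this power is attained by a randomization test based on $\operatorname{tr}[(A-B)^2(A+B)]$, where $A$ and $B$ are the adjacency matrices. The test is valid for every $n$ and requires no embedding and no knowledge of $d$ or $\rho$. We also show that its dependence on the dimension cannot be matched without positive semidefiniteness.

*Keywords:* random dot product graph, two-sample hypothesis testing, minimax power, Procrustes distance

## 1 Introduction

A standard way to compare two networks on the same vertices is to embed each one and measure the distance between the embeddings. Tang et al. (2017) justified this for random dot product graphs, with a test that is consistent whenever the Procrustes distance between the latent position matrices tends to infinity. They assume that the dimension is fixed and known, that the eigenvalue gaps are proportional to the maximum expected degree, and that this degree exceeds $(\log n)^{2+\epsilon}$.

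These conditions are restrictive. The normalized gap in their assumption is at most $1/d$, while their large connectomes are embedded in dimension $d=50$. In such a model the difference between two graphs may be spread over many directions, each too weak to appear in an embedding. We ask how far their result can be extended to this situation, by any test.

Our procedure works directly with the adjacency matrices. Tang et al. discuss two statistics of this kind, and find that $\|A-B\|_F$ is inconsistent and that $\|A-B\|$ is hard to calibrate. We use the cubic statistic $\operatorname{tr}[(A-B)^2(A+B)]$. Because the edge probability matrices are positive semidefinite, its population version controls the Procrustes distance. It can be calibrated by exchanging edges between the graphs.

The converse is the harder part. The null hypothesis is composite, and the sharp bound requires hidden structure under the null as well as under the alternative. Structure shared by the two graphs inflates their number of common edges, and this effect has to be cancelled too.

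Our contributions are the following. We find the minimax separation rate with no eigenvalue assumption, at every density with $\delta\to\infty$ (Theorem 3.2). For sparse graphs of growing dimension we find the exact limiting minimax power, including its dependence on a weak eigengap (Theorem 3.1). We show that positive semidefiniteness improves the dependence on $d$ by a polynomial factor (Theorem 5.1). The two graphs are independent throughout.

### 1.1 Related Work

Let $P$ and $Q$ be the two edge probability matrices. Ghoshdastidar et al. (2020) proved that the minimax separation in $\|P-Q\|$ is of order $\sqrt\delta$. They also showed that, for unstructured matrices, a single pair of graphs admits no nontrivial separation rate in Frobenius norm. Jin et al. (2024) reach the spectral norm threshold with a four-cycle statistic, in degree-corrected mixed-membership models of fixed rank. A spectral norm guarantee detects Procrustes distances of order $d^{1/2}\delta^{1/4}$, which agrees with our rate only for bounded $d$. Brahma et al. (2026) give limit theory for a test of subspace equality under eigenvalue conditions.

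The closest work concerns the detection of latent geometry in one graph, for which Bubeck et al. (2016) introduced the signed triangle count. Mao, Wu and Xu (2026, Theorem 3) found the dimension at which a linear-kernel graph on the sphere becomes indistinguishable from an Erdős–Rényi graph. For $d\gtrsim(\log n)^{3/2}$, their result already yields the order of the lower bound in Theorem 3.2. Lin and Lu (2026) and Mao and Wee (2026) obtain one-sample likelihood limits governed by triangle statistics. Dan (2026) uses signed triangles to compare graphs without vertex correspondence.

The one-sample results compare two specified distributions. What is new here is a guarantee that is uniform over all pairs of latent positions, together with a two-sample lower bound that matches it in the constant. Our identification of the likelihood ratio from cycle counts and a second moment follows the method of Janson (1995), which Banerjee (2018) applied to signed cycles.

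## 2 Setting

### 2.1 Random Dot Product Graphs

**Definition 1.** For $\rho\in(0,1]$ and $\lambda\ge0$, let $\chi=\chi(n,d,\rho,\lambda)$ be the set of $X\in\mathbb R^{n\times d}$ such that all entries of $XX^\top$, including the diagonal, lie in $[0,\rho]$, and every nonzero eigenvalue of $XX^\top$ is at least $\lambda$.

For $X,Y\in\chi$ put $P=XX^\top$ and $Q=YY^\top$. We observe symmetric matrices $A$ and $B$ with zero diagonal. The entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ and $B_{ij}\sim\mathrm{Bernoulli}(Q_{ij})$, $i<j$, are all independent.

The number $\delta=n\rho$ bounds the expected degrees. Taking $\lambda=0$ imposes no eigenvalue condition. All parameters except the level $\alpha\in(0,1)$ may depend on $n$. We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $C$ for constants that do not depend on $n$.

### 2.2 Hypothesis Testing

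The Procrustes distance is
$$D(X,Y)=\min_{W\in\mathcal O(d)}\|XW-Y\|_F .$$
For $r>0$ we test $H_0\colon D(X,Y)=0$ against $H_a\colon D(X,Y)\ge r$. The null hypothesis is equivalent to $P=Q$.

**Definition 2.** The *minimax power* is
$$\pi_n(r)=\sup_\phi\ \inf\{\mathbb E_{X,Y}\,\phi: X,Y\in\chi,\ D(X,Y)\ge r\}.$$
The supremum is over all possibly randomized tests with $\mathbb E_{X,X}\,\phi\le\alpha$ for every $X\in\chi$. An empty infimum equals $1$.

The constant test shows that $\pi_n(r)\ge\alpha$.

### 2.3 A triangle statistic and related results

**Definition 3.** Let $N=A-B$, $R=A+B$ and
$$T=\operatorname{tr}(N^2R)=\sum_{i,j,k\text{ distinct}}N_{ij}N_{jk}R_{ki}.$$
Let $T^*$ be the same statistic after each $N_{ij}=N_{ji}$ is multiplied by an independent uniform sign. The *triangle test* rejects when $\mathbb P(T^*\ge T\mid A,B)\le\alpha$.

The population version of $T$ is
$$\nu=\nu(P,Q)=\operatorname{tr}[(P-Q)^2(P+Q)].$$

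**Lemma 2.1.** *For $X,Y\in\chi$, with $D=D(X,Y)$,*
$$\nu\ge D^2\max\Big\{\lambda,\frac{D^2}{2d}\Big\}^2,\qquad \nu\ge\operatorname{tr}|P-Q|^3,\qquad \|P-Q\|_F^2\le\sqrt{2\delta\nu}.$$

The next result places no restriction on the rank.

**Theorem 2.2.** *The triangle test has level at most $\alpha$ for every $n$ and every $P=Q$. Suppose that $\delta\to\infty$, that $P,Q$ are positive semidefinite with entries in $[0,\rho]$, and that $\nu/(4\delta^{3/2})\to\theta\in(0,\infty]$.*

1. *If $\theta=\infty$, the power tends to $1$.*
2. *If $\theta<\infty$ and $\rho\to0$, the power is at least $\Phi(\theta-z_\alpha)-o(1)$.*

**Remark.** Suppose the eigengap assumption of Tang et al. holds and both maximum expected degrees are of order $\delta$. Then we may take $\lambda\asymp\delta$, and the triangle test is consistent as soon as $D\gg\delta^{-1/4}$. For independent graphs of this kind, it therefore covers the alternatives $D\to\infty$ of their Theorem 3.1. We make no claim of optimality in that regime.

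## 3 Main results

We now show that Theorem 2.2 cannot be improved when the eigenvalues may be weak. All proofs are in the appendix.

### 3.1 Sparse case

**Assumption 1.** $\rho\to0$, $\delta\to\infty$, $d\to\infty$, $\lambda=o(\sqrt\delta)$ and $r^2=o(\delta)$.

Since $\|X\|_F^2\le\delta$, the last condition says that $r$ is small relative to the largest possible size of a configuration.

**Theorem 3.1.** *Suppose that Assumption 1 holds and*
$$\frac{r^2}{4\delta^{3/2}}\max\Big\{\lambda,\frac{r^2}{2d}\Big\}^2\longrightarrow\theta\in(0,\infty).\tag{3.1}$$
*Then $\pi_n(r)\to\Phi(\theta-z_\alpha)$, and the worst-case power of the triangle test has the same limit.*

**Remark.** The critical value of $r^2$ has order $\min\{d^{2/3}\delta^{1/2},\delta^{3/2}/\lambda^2\}$. An eigengap therefore gives no benefit until it reaches order $d^{-1/3}\sqrt\delta$.

### 3.2 General density case

**Theorem 3.2.** *Let $\lambda=0$, $d\ge2$, $\rho\in(0,1]$ and $\delta\to\infty$.*

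1. *If $r/(d^{1/3}\delta^{1/4})\to\infty$, the worst-case power of the triangle test tends to $1$.*
2. *If $r/\min\{d^{1/3}\delta^{1/4},\delta^{1/2}\}\to0$, then $\pi_n(r)\to\alpha$.*

Applying the two theorems along subsequences gives the formula in the abstract.

**Corollary 3.3.** *If $\lambda=0$, $\rho\to0$, $d\to\infty$ and $d=o(\delta^{3/4})$, then for every sequence $r>0$,*
$$\pi_n(r)=\Phi\Big(\frac{r^6}{16\,d^2\delta^{3/2}}-z_\alpha\Big)+o(1).$$

**Remark.** When $\lambda=0$ and $d\le n$, the lower bounds persist if the rank is known to be exactly $d$ and the nonzero eigenvalues are distinct. Indeed, our examples have entries strictly inside $(0,\rho)$, their alternatives have $D>r$, and rejection probabilities are continuous in $(X,Y)$.

## 4 Least favourable examples

Fix $p\le1/2$, put $\sigma^2=p(1-p)$, and choose weights $w_t=(a_t,b_t)\in\mathbb R^2$ for $t\le K$. Let $U=(u_{it})$ be an $n\times K$ matrix of independent uniform signs, and set
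$$\mu_{ij}=(x_{ij},y_{ij})=\frac1{\sqrt n}\sum_tw_t\,u_{it}u_{jt},\qquad P_{ij}=p+\sigma x_{ij},\qquad Q_{ij}=p+\sigma y_{ij}.\tag{4.1}$$
If the weights are nonnegative, then $P$ and $Q$ are positive semidefinite. Define
$$c=\frac1n\sum_ta_tb_t,\qquad s=\sum_t|w_t|^2,\qquad \Theta_n=\sum_tw_t^{\otimes3}.$$
We regard $2\times2\times2$ tensors as trilinear forms and give them the Euclidean norm.

**Assumption 2.** $np\to\infty$, $K=o(n)$, $npc\to0$, $\Theta_n\to\Theta$, and
$$\sum_t|w_t|=o(\sqrt{np}),\qquad s=o(n^{1/4}),\qquad\sum_t|w_t|^4\to0.$$

Under this assumption $|\mu_{ij}|=o(\sqrt p)$ uniformly in $U$, so all entries of $P$ and $Q$ are $p(1+o(1))$. Also $c=\mathbb E\,x_{12}y_{12}=o(p)$ and $|c|\le s/n$.

Let $\omega_{ij}=(\xi_{ij},\zeta_{ij})=(A_{ij}-p,B_{ij}-p)/\sigma$. Our reference law $\mathbb P_c$ is that of two slightly correlated Erdős–Rényi graphs. Under it, the pairs $(A_{ij},B_{ij})$ are independent, with density $1+c\,\xi_{ij}\zeta_{ij}$ relative to $\mathrm{Bernoulli}(p)^{\otimes2}$. For a symmetric tensor $\Gamma$, put
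$$Z_n(\Gamma)=n^{-3/2}\sum_{i<j<k}\Gamma(\omega_{ij},\omega_{jk},\omega_{ki}).$$

**Theorem 4.1.** *Let $L_n$ be the density, relative to $\mathbb P_c$, of the law of $(A,B)$ under (4.1) averaged over $U$. Suppose Assumption 2 holds. Then under $\mathbb P_c$ we have $Z_n(\Gamma)\Rightarrow\mathcal N(0,\|\Gamma\|^2/6)$ for every symmetric $\Gamma$, and*
$$L_n-\exp\big\{Z_n(\Theta)-\|\Theta\|^2/12\big\}\to0\quad\text{in probability.}$$

Two lists of weights with the same $p$ and $c$ are thus asymptotically as hard to distinguish as two unit-variance normal laws whose means differ by $\|\Theta^{(1)}-\Theta^{(0)}\|/\sqrt6$. For Theorem 3.1 we use the following lists, with $1\ll m\ll q$.

| | Shared directions | Private directions |
|---|---|---|
| Null | $m$ copies of $(2\eta,2\eta)$ | none |
| Alternative | $4m$ copies of $(\eta,\eta)$ | $q$ copies each of $(a,0)$ and $(0,a)$ |

The private directions create the Procrustes distance. They also raise the signed triangle count of $A+B$, so an Erdős–Rényi null would give the wrong constant. The shared directions compensate for this increase. They have the same sum of squares in both rows, which matches the expected number of common edges. Their sums of cubes differ, and we choose $\eta$ so that the count for $A+B$ is matched as well.

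**Remark.** Under the alternative, all rows of $X$ and $Y$ have the same length. The separation measures that Tang et al. use for scaling and for diagonal transformations (their Theorems 3.2 and 5.1) then both equal $D/2$. Those null hypotheses contain ours. Hence, under the conditions of Theorem 3.1, no level-$\alpha$ test of either hypothesis has worst-case power above $\Phi(\theta-z_\alpha)+o(1)$ at separation $r/2$.

## 5 Indefinite case

To isolate the role of the dot product structure, we compare it with a bare rank constraint. We measure separation by $\|P-Q\|_F\ge r$, which makes sense in both models, and define minimax power as before.

**Theorem 5.1.** *Let $\delta\to\infty$, and let $P,Q$ range over symmetric matrices of rank at most $d$ with entries in $[0,\rho]$.*

1. *Suppose they are required to be positive semidefinite and $2\le d\le\delta^{3/4}$. The worst-case power of the triangle test tends to $1$ if $r/(d^{1/6}\sqrt\delta)\to\infty$. The minimax power tends to $\alpha$ if this ratio tends to $0$.*
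2. *Suppose they may be indefinite and $3\le d\le\sqrt\delta$. The minimax power tends to $\alpha$ if $r/(d^{1/4}\sqrt\delta)\to0$.*

## 6 Discussion

For independent graphs, the fixed dimension, the eigengap and the polylogarithmic degree condition can all be removed from the equality problem of Tang et al. The required separation then becomes $d^{1/3}\delta^{1/4}$, and for $d\le\delta^{3/4}$ no test does better. The least favourable alternatives in Theorem 3.1 have $\|P-Q\|=o(\sqrt\delta)$. They lie below the threshold for spectral norm separation, and power comes from accumulating evidence over many directions.

Several questions remain. We have the rate but not the constant when $\rho$ is bounded away from zero. Our lower bounds do not address $\lambda\gtrsim\sqrt\delta$. For the scaling and diagonal hypotheses we give only a lower bound. Finally, the test of Tang et al. tolerates arbitrary dependence between $A$ and $B$. Our lower bounds apply to that larger model, but our guarantees for the triangle test do not.

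## A Additional lemmas and proofs

### Established bounds

**Proposition A.1** (Vershynin, 2012, Theorem 5.39). *With probability at least $1-2e^{-x^2/C}$, the singular values of an $n\times k$ matrix of independent uniform signs lie within $C\sqrt k+x$ of $\sqrt n$.*

Let $\tilde U=n^{-1/2}[\mathbf 1\mid U]$. Multiplying its rows by independent signs preserves its singular values and makes its entries independent. So if $K=o(n)$, there is an event $\mathcal E$ of probability $1-o(1)$ on which all singular values of $\tilde U$ are $1+o(1)$.

The next bound is Theorem 3.3 of Giné et al. (2000), combined with the decoupling inequality of de la Peña and Montgomery-Smith (1995). We have bounded the operator norm of the kernel by its $L^2$ norm.

**Proposition A.2.** *Let $V_1,\dots,V_n$ be i.i.d. Let $f$ be bounded and symmetric, with $\mathbb Ef(v,V_1)=0$ and $\mathbb Ef(v,V_1)^2\le b^2$ for all $v$. For a universal $C$ and all $x>0$,*
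$$\mathbb P\Big(\Big|\sum_{i<j}f(V_i,V_j)\Big|>x\Big)\le C\exp\Big[-\frac1C\min\Big\{\Big(\frac x{nb}\Big)^2,\frac x{nb},\Big(\frac x{\sqrt n\,b}\Big)^{2/3},\Big(\frac x{\|f\|_\infty}\Big)^{1/2}\Big\}\Big].$$

We also use Khintchine's inequality, which gives $\mathbb E|\mu_{ij}|^k\le C_k(s/n)^{k/2}$ for $i\ne j$.

### Additional lemmas

**Lemma A.3.** *Attach independent random variables to the edges $e$ of the complete graph on $n$ vertices. For each triangle $\tau$, let $f_\tau$ be a function of its three variables that has mean zero in each variable when the other two are fixed. Suppose $|f_\tau|\le C\prod_{e\in\tau}g_e$, where $g_e\in[0,1]$ depends only on the variable at $e$ and $\mathbb Eg_e\le C\rho$.*

*Then $\operatorname{Var}\sum_\tau f_\tau=O(\delta^3)$. If $\delta\to\infty$ and $\delta^{-3}\operatorname{Var}\sum_\tau f_\tau\to v\geq 0$, then $\delta^{-3/2}\sum_\tau f_\tau\Rightarrow\mathcal N(0,v)$.*

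*Proof.* Distinct $f_\tau$ are orthogonal and $\mathbb Ef_\tau^2=O(\rho^3)$, which gives the variance bound.

In the $k$th moment, a tuple of triangles contributes only if each of its edges is covered at least twice. If its union has $n_0$ vertices and $n_1$ edges, then $n_0\le n_1\le3k/2$. Such tuples contribute $O(n^{n_0}\rho^{n_1})=O(n^{n_0-n_1}\delta^{n_1})$ in total. This is $o(\delta^{3k/2})$ unless $n_0=n_1=3k/2$.

In that case the union is 2-regular, so it consists of $k/2$ vertex-disjoint triangles, each used twice. These tuples contribute $(k-1)!!\,(\sum_\tau\mathbb Ef_\tau^2)^{k/2}+O(\delta^{3k/2}/n)$. All normalized moments therefore converge to those of $\mathcal N(0,v)$. ∎

The next three lemmas concern the model (4.1) under Assumption 2. Put $s_2=\sum_{t,t'}\langle w_t,w_{t'}\rangle^2\le s^2$. Let $M_t$ be the matrix with zero diagonal and off-diagonal entries $n^{-1/2}\langle w_t,\mu_{ij}\rangle$.

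**Lemma A.4.** *In probability,*
$$\sum_t\operatorname{tr}M_t^2-s_2\to0,\qquad \hat\Theta:=n^{-3/2}\sum_{i,j,k\text{ distinct}}\mu_{ij}\otimes\mu_{jk}\otimes\mu_{ki}\to\Theta.$$
*On $\mathcal E$ we have $\sum_t\operatorname{tr}M_t^4=o(1)$.*

*Proof.* The vector $\mu_{ij}$ depends only on the coordinatewise product of rows $i$ and $j$ of $U$, and this product is uniform given either row. Hence the $\mu_{ij}$, $i<j$, are pairwise independent. It follows that $\sum_t\operatorname{tr}M_t^2$ has mean $(1-1/n)s_2=s_2+o(1)$ and variance $O(s^4/n^2)=o(1)$.

Each summand of $\hat\Theta$ has mean $n^{-3/2}\Theta_n$ and second moment $O(s^3/n^3)$. Summands that share at most one vertex are independent, because conditioning on that vertex's row does not change their laws. There are $O(n^4)$ other pairs. So $\mathbb E\hat\Theta\to\Theta$, and each entry has variance $O(s^3/n^2)=o(1)$.

Finally, $M_t$ is the off-diagonal part of $n^{-1}U\operatorname{diag}(\langle w_t,w_{t'}\rangle)_{t'}U^\top$. Removing the diagonal at most doubles a Schatten norm. On $\mathcal E$, therefore,
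$$\sum_t\operatorname{tr}M_t^4\le C\sum_{t,t'}\langle w_t,w_{t'}\rangle^4\le C\Big(\sum_t|w_t|^4\Big)^2\to0.\qquad∎$$

Note that $\sum_t\operatorname{tr}M_t^3=\langle\Theta_n,\hat\Theta\rangle$. We can thus choose an event $\mathcal G\subset\mathcal E$, determined by $U$ and of probability $1-o(1)$, on which, uniformly,
$$\sum_t\operatorname{tr}M_t^2=s_2+o(1),\qquad\sum_t\operatorname{tr}M_t^3=\|\Theta\|^2+o(1),\qquad\sum_t\operatorname{tr}M_t^4=o(1).\tag{A.1}$$
Let $U'$ be an independent copy of $U$, and mark quantities built from it by a prime. Set $H=\sum_{i<j}\langle\mu_{ij},\mu'_{ij}\rangle$.

**Lemma A.5.** *For $k=1,2$,*
$$\mathbb E[1_{\mathcal G}\,e^{kH}]\le\exp\{k^2s_2/4+k^3\|\Theta\|^2/6+o(1)\}.$$

*Proof.* Fix $U\in\mathcal G$. Then $H=\frac12\sum_tv_t^\top M_tv_t$, where the $v_t$ are the columns of $U'$. The diagonals vanish, so $H$ is affine in each single entry of $U'$. Since $\cosh x\le e^{x^2/2}$, replacing these entries one at a time by standard normal variables can only increase $\mathbb Ee^{kH}$. By (A.1), $\max_t\|M_t\|\to0$, so
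$$\mathbb E_{U'}e^{kH}\le\prod_t\det(I-kM_t)^{-1/2}.$$
Now apply $-\frac12\log(1-x)\le x/2+x^2/4+x^3/6+x^4$, valid for $|x|\le1/2$, to each eigenvalue. Then use $\operatorname{tr}M_t=0$ and (A.1). ∎

The factor $e^{s_2/4}$ diverges in our main application. The next lemma shows that it cancels in the second moment.

**Lemma A.6.** *Let $L_U$ be the density of $(A,B)$ given $U$, relative to $\mathbb P_c$, and let $\tilde L_n=\mathbb E_U[1_{\mathcal G}L_U]$. Then $\limsup\mathbb E_c\tilde L_n^2\le e^{\|\Theta\|^2/6}$.*

*Proof.* Independence across vertex pairs gives
$$\mathbb E_c\tilde L_n^2\le\mathbb E\Big[1_{\mathcal G}\prod_{i<j}(1+h_{ij})\Big].$$
Here, dropping the indices and writing $\mathbb E_0$ for expectation under $\mathrm{Bernoulli}(p)^{\otimes2}$,
$$1+h=\mathbb E_0\,\frac{(1+x\xi)(1+x'\xi)(1+y\zeta)(1+y'\zeta)}{1+c\,\xi\zeta}.$$
The average of $(1+x\xi)(1+y\zeta)$ over $U$ is $1+c\,\xi\zeta$, so $\mathbb Eh=0$.

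*Step 1: a single pair.* Let $\beta=|\mu|+|\mu'|=o(\sqrt p)$ and $\kappa=\mathbb E_0\xi^3$. Each of $|\xi|,|\zeta|,|\kappa|$ is at most $p^{-1/2}$, so every factor in the fraction is uniformly $1+o(1)$. Using $1/(1+z)=1-z+z^2/(1+z)$, we get
$$\begin{aligned}1+h&=(1+xx')(1+yy')-c(x+x'+\kappa xx')(y+y'+\kappa yy')+O(c^2)\\&=(1+xx')(1+yy')+O(|c|\beta^2+c^2).\end{aligned}\tag{A.2}$$
In particular, $h=\langle\mu,\mu'\rangle+O(\beta^4+c^2)$, and $h=o(1)$ uniformly.

Define $\psi=\langle\mu,\mu'\rangle-\log(1+h)$. Then $\psi=O(\beta^4+c^2)$, so
$$\mathbb E\psi^2=O(s^4/n^4)=o(n^{-3}).\tag{A.3}$$
We have $\mathbb E\langle\mu,\mu'\rangle=\mathbb Eh=0$ and $\mathbb E\langle\mu,\mu'\rangle^2=s_2/n^2$. Therefore
$$\mathbb E\psi=\tfrac12\mathbb Eh^2+O(\mathbb E|h|^3)=\frac{s_2}{2n^2}+O\Big(\frac{s^3}{n^3}\Big)=\frac{s_2}{2n^2}+o(n^{-2}).\tag{A.4}$$
The error term in (A.2) is $O(|c|p)=o(1/n)$. Since $\log(1+z)\le z$, it follows that $\psi\ge-o(1/n)$ uniformly.

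*Step 2: truncation.* By (A.3) we may choose $\epsilon_n\to0$ with $n^3\mathbb E\psi^2=o(\epsilon_n)$. Put $\bar\psi=\min\{\psi,\epsilon_n/n\}$. Then
$$\|\bar\psi\|_\infty=o(1/n),\qquad0\le\mathbb E(\psi-\bar\psi)\le(n/\epsilon_n)\,\mathbb E\psi^2=o(n^{-2}).$$
Let $F=\sum_{i<j}(\mathbb E\bar\psi-\bar\psi_{ij})$. By (A.4),
$$\prod_{i<j}(1+h_{ij})\le\exp\{H+F-s_2/4+o(1)\}.\tag{A.5}$$

*Step 3: the remainder.* Let $V_i$ consist of the $i$th rows of $U$ and $U'$. The conditional law of $\bar\psi_{ij}$ given $V_i$ does not depend on $V_i$. So Proposition A.2 applies to $F$, with $b=o(n^{-3/2})$ and $\|f\|_\infty=o(1/n)$.

Fix $\epsilon>0$. The ratio of the minimum in that proposition to $\sqrt{nx}$ tends to infinity, uniformly over $x\ge\epsilon$. For large $n$, therefore, $\mathbb P(F>x)\le e^{-4\sqrt{nx}}$ for all $x\ge\epsilon$. Also $F\le n$, and $x\le\sqrt{nx}$ for $x\le n$. Integrating the tail gives
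$$\mathbb E[e^{2F};F>\epsilon]\le(1+2n)e^{-2\sqrt{n\epsilon}}.$$
By Lemma A.5, $\mathbb E[1_{\mathcal G}e^{2H}]\le e^{s_2+O(1)}=e^{o(\sqrt n)}$. The Cauchy–Schwarz inequality now shows that $\mathbb E[1_{\mathcal G}e^{H+F};F>\epsilon]\to0$.

On $\{F\le\epsilon\}$ we use (A.5) and Lemma A.5 with $k=1$. This gives $\limsup\mathbb E_c\tilde L_n^2\le e^{\epsilon+\|\Theta\|^2/6}$, and $\epsilon$ is arbitrary. ∎

**Lemma A.7.** *Suppose the weights in (4.1) are nonnegative, at most $d-1$ of the $a_t$ are nonzero, and likewise for the $b_t$. Then $P=XX^\top$ and $Q=YY^\top$ with $X,Y\in\mathbb R^{n\times d}$. On $\mathcal E$,*
$$D(X,Y)^2\ge(1-o(1))\,\sigma\sqrt n\sum_{t:\,a_tb_t=0}(a_t+b_t).$$
*Also on $\mathcal E$, every nonzero eigenvalue of $P$ or $Q$ is at least $1-o(1)$ times the smallest nonzero number among $np$, $\sigma\sqrt n\,a_t$ and $\sigma\sqrt n\,b_t$.*

*Proof.* Take $X=\tilde U\Lambda_X$, where $\Lambda_X\in\mathbb R^{(K+1)\times d}$ has orthogonal rows of squared lengths $np,\sigma\sqrt n\,a_1,\dots,\sigma\sqrt n\,a_K$. Define $Y$ in the same way. If $a_tb_t=0$, the corresponding row of $\Lambda_XW-\Lambda_Y$ has squared length $\sigma\sqrt n(a_t+b_t)$ for every orthogonal $W$. Both claims follow because the least singular value of $\tilde U$ is $1-o(1)$. ∎

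### Proofs of main results

**Proof of Lemma 2.1.** Let $(p_k,\varphi_k)$ and $(q_l,\varphi_l')$ be complete orthonormal eigensystems of $P$ and $Q$. The matrix $\Pi_{kl}=\langle\varphi_k,\varphi'_l\rangle^2$ is doubly stochastic, and
$$\nu=\operatorname{tr}(P^3-P^2Q-PQ^2+Q^3)=\sum_{k,l}\Pi_{kl}(p_k-q_l)^2(p_k+q_l).$$

We have $D^2=\operatorname{tr}P+\operatorname{tr}Q-2\|X^\top Y\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Moreover $\|X^\top Y\|_*=\|P^{1/2}Q^{1/2}\|_*\ge\operatorname{tr}(P^{1/2}Q^{1/2})$. With $g_{kl}=(\sqrt{p_k}-\sqrt{q_l})^2$, this gives $D^2\le\sum\Pi_{kl}g_{kl}$.

Pairs with $p_k=q_l=0$ contribute nothing. The remaining pairs have total weight at most $2d$, and for them
$$(p_k-q_l)^2(p_k+q_l)=g_{kl}(\sqrt{p_k}+\sqrt{q_l})^2(p_k+q_l)\ge g_{kl}\max\{\lambda,g_{kl}\}^2.$$
Hence $\nu\ge\lambda^2D^2$, and Hölder's inequality gives $\nu\ge D^6/(2d)^2$.

For the second claim, evaluate $\nu$ in an eigenbasis of $P-Q$ and use $v^\top(P+Q)v\ge|v^\top(P-Q)v|$. For the third, the Cauchy–Schwarz inequality gives
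$$\|P-Q\|_F^2=\sum\Pi_{kl}(p_k-q_l)^2\le\sum\Pi_{kl}|p_k-q_l|(p_k+q_l)\le\sqrt{\nu\operatorname{tr}(P+Q)}\le\sqrt{2\delta\nu}.\qquad∎$$

**Proof of Theorem 2.2.** If $P=Q$, exchanging $A_{ij}$ and $B_{ij}$ on any set of pairs preserves the law of the data. It fixes $R$ and changes the signs of the corresponding entries of $N$. The randomization $p$-value is therefore valid.

For the power, put $\Delta=P-Q$ and $S=P+Q$. For each pair $e$, write $N_e=\Delta_e+\bar N_e$ and $R_e=S_e+\bar R_e$. Then $T=T_0+T_1+T_2+T_3$, where $T_k$ collects the terms with $k$ centred factors.

By inclusion–exclusion,
$$T_0=\nu-\sum_{i,j}\Delta_{ij}^2S_{ii}-2\sum_i\Delta_{ii}(\Delta S)_{ii}+2\sum_i\Delta_{ii}^2S_{ii}.$$
The first sum is at most $2\rho\sqrt{2\delta\nu}$ by Lemma 2.1. The second has absolute value at most $\|S^{1/2}\operatorname{diag}(\Delta)\|_F\|\Delta S^{1/2}\|_F\le\rho\sqrt{2\delta\nu}$. The third is at most $2\delta$. Thus
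$$T_0=\nu+O(\sqrt{\delta\nu}+\delta).\tag{A.6}$$

In $T_1$, the coefficients of $\bar N_{ij}$ and $\bar R_{ij}$ are $2(\Delta S+S\Delta)_{ij}+O(\rho^2)$ and $2(\Delta^2)_{ij}+O(\rho^2)$. We have $\|\Delta S\|_F^2\le\|S\|\nu\le2\delta\nu$ and $\|\Delta^2\|_F^2\le\|\Delta\|\operatorname{tr}|\Delta|^3\le\delta\nu$. In $T_2$, there are $O(n^3)$ pairs of adjacent edges. They contribute orthogonal terms, each of variance $O(\rho^4)$. Lemma A.3 applies to $T_3$ with $g_e=(A_e+B_e+2\rho)/4$. Therefore
$$\operatorname{Var}T_1=O(\delta\nu+\delta^2),\qquad\operatorname{Var}T_2=O(\rho\delta^3),\qquad\operatorname{Var}T_3=O(\delta^3).\tag{A.7}$$
The randomly signed entries of $N$ already have mean zero. So $T^*=T_2^*+T_3^*$, with the same variance bounds.

If $\theta=\infty$, then $T/\nu\to1$ and $T^*/\nu\to0$ in probability. The expected $p$-value tends to $0$, which proves part 1.

Now let $\theta<\infty$ and $\rho\to0$. By (A.6) and (A.7),
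$$T=\nu+T_3+o_P(\delta^{3/2}),\qquad T^*=T_3^*+o_P(\delta^{3/2}).$$
A triangle with edges $e,f,g$ contributes $2(\bar R_e\bar N_f\bar N_g+\bar N_e\bar R_f\bar N_g+\bar N_e\bar N_f\bar R_g)$ to $T_3$. Each of $\operatorname{Var}N_e$, $\operatorname{Var}R_e$ and $\mathbb EN_e^2$ equals $S_e+O(\rho^2)$, and $|\operatorname{Cov}(N_e,R_e)|\le|\Delta_e|$. The cross terms in $\operatorname{Var}T_3$ therefore total at most $Cn\rho\|\Delta\|_F^2=O(\delta^{9/4})$, by Lemma 2.1. For $T_3^*$ they vanish. So both variances equal $\Sigma+o(\delta^3)$, where
$$\Sigma=12\sum_{i<j<k}S_{ij}S_{jk}S_{ki}\le16\,\delta^3.$$

Pass to a subsequence on which $\Sigma/(16\delta^3)\to v\in[0,1]$. Let $T^{**}$ be a second, independent randomization of the same data. Its cubic part is uncorrelated with $T_3^*$. Lemma A.3 and the Cramér–Wold device give
$$\frac T{4\delta^{3/2}}\Rightarrow\mathcal N(\theta,v),\qquad\frac{(T^*,T^{**})}{4\delta^{3/2}}\Rightarrow\mathcal N(0,vI_2).$$

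We conclude as in Hoeffding (1952). Consider the conditional distribution function of $T^*/(4\delta^{3/2})$ given the data, at a continuity point of $\mathcal N(0,v)$. By the second limit, its mean converges to the corresponding value for $\mathcal N(0,v)$ and its variance tends to $0$. If $v>0$, the power therefore tends to $\Phi(\theta/\sqrt v-z_\alpha)\ge\Phi(\theta-z_\alpha)$. If $v=0$, it tends to $1$. ∎

**Proof of Theorem 4.1.** Under $\mathbb P_c$ the vectors $\omega_e$ are independent and centred, with covariance $I_2+o(1)$. Lemma A.3, with $p$ in place of $\rho$, gives the stated limit of $Z_n(\Gamma)$.

Put $Z_n=Z_n(\Theta)$ and $v=\|\Theta\|^2/6$. We claim that $Z_n\Rightarrow\mathcal N(v,v)$ under the mixture. Given $U$, write $\omega_e=\mu_e+\bar\omega_e$. The $\bar\omega_e$ are independent and centred, with covariance $I_2+o(1)$ uniformly in $U$ and $e$. Expand $Z_n$ in these vectors.

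- The constant term is $\langle\Theta,\hat\Theta\rangle/6$, which tends to $v$ in probability by Lemma A.4.
- The linear term has second moment at most $Cn^{-3}\sum_{i<j}\mathbb E\big(\sum_{k\ne i,j}|\mu_{jk}||\mu_{ki}|\big)^2=O(s^2/n)=o(1)$.
- The quadratic term has second moment at most $C\,\mathbb E|\mu_{12}|^2=O(s/n)=o(1)$.
- The cubic term converges in law to $\mathcal N(0,v)$ along every sequence of values of $U$, by Lemma A.3.

This proves the claim.

We have $\mathbb E_c|L_n-\tilde L_n|=\mathbb P(\mathcal G^c)\to0$. By Lemma A.6, $\tilde L_n$ is bounded in $L^2$ and hence uniformly integrable. Let $(L,Z)$ be any subsequential limit in law of $(\tilde L_n,Z_n)$ under $\mathbb P_c$. For bounded continuous $g$, the claim gives
$$\mathbb E[Lg(Z)]=\lim\mathbb E_c[L_ng(Z_n)]=\mathbb Eg(Z+v)=\mathbb E[e^{Z-v/2}g(Z)].$$
Thus $\mathbb E[L\mid Z]=e^{Z-v/2}$, which has second moment $e^v$. Lemma A.6 and Fatou's lemma give $\mathbb EL^2\le e^v$. Hence $L=e^{Z-v/2}$ almost surely, and the theorem follows. ∎

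**Proof of Theorem 3.1.** By Lemma 2.1, every sequence of alternatives has $\liminf\nu/(4\delta^{3/2})\ge\theta$. Theorem 2.2, applied along subsequences, shows that the triangle test has worst-case power at least $\Phi(\theta-z_\alpha)-o(1)$.

For the converse, put $\ell=\max\{\lambda,r^2/(2d)\}$. By (3.1), $(r^2/2d)^3=O(\delta^{3/2}/d)$. Assumption 1 then gives $\ell=o(\sqrt\delta)$, and (3.1) gives $r^2/\ell\to\infty$. Fix $\epsilon\in(0,1/4)$ and set
$$p=(1-\epsilon)\rho,\qquad q=\Big\lfloor(1-\epsilon)\frac{r^2}{2\ell}\Big\rfloor,\qquad a=\frac{(1+2\epsilon)\ell}{\sigma\sqrt n}.$$
Then $q\to\infty$, $q\le(1-\epsilon)d$, and
$$qa^3\to2\vartheta,\qquad\text{where }\vartheta=\theta(1+2\epsilon)^3(1-\epsilon)^{-1/2}.$$
Choose integers $m\to\infty$ with $m=o(q)$ and $m\le1/\rho$. Define $\eta$ by $8m\eta^3=\vartheta$, and take the two lists of weights in Section 4.

*Both lists satisfy Assumption 2.* We have $q^{2/3}\asymp qa\asymp r^2/\sqrt\delta=o(\sqrt\delta)$. Hence $K=O(q)=o(n)$ and
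$$\sum_t|w_t|=O(q^{2/3})=o(\sqrt{np}),\qquad s=O(q^{1/3})=o(n^{1/4}),\qquad\sum_t|w_t|^4=O(m^{-1/3}).$$
The two lists have the same value $c=4m\eta^2/n$, and $npc=O(\rho m^{1/3})\to0$. With $e_1,e_2$ the standard basis of $\mathbb R^2$, their limiting tensors are
$$\Theta^{(0)}=\vartheta(e_1+e_2)^{\otimes3},\qquad\Theta^{(1)}=2\vartheta(e_1^{\otimes3}+e_2^{\otimes3})+\tfrac\vartheta2(e_1+e_2)^{\otimes3}.$$
The difference has two entries equal to $3\vartheta/2$ and six equal to $-\vartheta/2$. Therefore
$$\|\Theta^{(1)}-\Theta^{(0)}\|^2/6=\vartheta^2.\tag{A.8}$$

*Both lists are admissible on their events $\mathcal E$.* For large $n$, all entries of $P$ and $Q$ lie in $(0,\rho)$, and $1+4m+q\le d$. Since $\eta\ge a$, Lemma A.7 shows that the nonzero eigenvalues are at least $(1+2\epsilon-o(1))\ell\ge\lambda$. The null list has $P=Q$. The alternative list has
$$D^2\ge(1-o(1))(1-\epsilon)(1+2\epsilon)r^2>r^2.$$

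*The power bound.* Let $L_n^{(0)}$ and $L_n^{(1)}$ be the two mixture densities relative to their common reference law $\mathbb P_c$. A level-$\alpha$ test $\phi$ has $\mathbb E_c\phi L_n^{(0)}\le\alpha+o(1)$. For any fixed $k>0$, its worst-case power is therefore at most
$$\mathbb E_c\phi L_n^{(1)}+o(1)\le k\alpha+1-\mathbb E_c\min\{L_n^{(1)},kL_n^{(0)}\}+o(1).$$

Since $Z_n(\Gamma)$ is linear in $\Gamma$, Theorem 4.1 shows that $(L_n^{(0)},L_n^{(1)})$ converges jointly in law to the densities of two Gaussian shifts. By (A.8), the shifts are at distance $\vartheta$. Fatou's lemma bounds the limit superior of the right side by the same expression for $\mathcal N(0,1)$ against $\mathcal N(\vartheta,1)$. At the Neyman–Pearson constant $k=e^{\vartheta z_\alpha-\vartheta^2/2}$, that expression equals $\Phi(\vartheta-z_\alpha)$. Letting $\epsilon\to0$ completes the proof. ∎

**Proof of Theorem 3.2.** Part 1 follows from Lemma 2.1 and Theorem 2.2.

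For part 2, take $p=\rho/2$ and $K=\min\{d-1,\lfloor\delta^{3/4}\rfloor\}$. Use $K$ copies of the weight $(a,0)$, where $\sigma\sqrt n\,Ka=2r^2$. Then $Ka^3\asymp r^6/(K^2\delta^{3/2})\to0$. Since $1\le K\le\delta^{3/4}$, this implies
$$Ka=o(\delta^{1/2}),\qquad Ka^2=o(\delta^{1/4}),\qquad Ka^4\to0.$$
So Assumption 2 holds with $c=0$ and $\Theta=0$. By Lemma A.7, the pair lies in the alternative with probability $1-o(1)$.

The reference law is that of the null pair $P=Q=p\mathbf 1\mathbf 1^\top$. Theorem 4.1 gives $L_n\to1$ in probability. Since $\mathbb E_cL_n=1$, the total variation distance between the mixture and this null law tends to $0$. Hence $\pi_n(r)\to\alpha$. ∎

**Proof of Theorem 5.1.** The matrix $P-Q$ has rank at most $2d$. In the positive semidefinite case, Lemma 2.1 and Hölder's inequality give $\nu\ge\|P-Q\|_F^3/\sqrt{2d}$. Theorem 2.2 then gives the consistency claim.

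For both lower bounds take $p=\rho/2$, $b_t=0$ and $|a_t|=a$, where $\sigma\sqrt{nK}\,a=2r$. Then $c=0$, and $\|P-Q\|_F=(2+o(1))r$ on $\mathcal E$.

In part 1, take $K=d-1$ positive weights. Then $Ka^3\asymp r^3/(d^{1/2}\delta^{3/2})\to0$, and Assumption 2 holds with $\Theta=0$ as in the preceding proof.

In part 2, take $K=2\lfloor(d-1)/2\rfloor$ weights, half of each sign, so that $\Theta_n=0$. Now $Ka^4\asymp r^4/(d\delta^2)\to0$. Since $d\le\sqrt\delta$, we get $Ka^2=o(d^{1/2})=o(\delta^{1/4})$ and $Ka=o(d^{3/4})=o(\sqrt\delta)$. So Assumption 2 holds again.

In both cases the ranks are at most $d$, and Theorem 4.1 gives $L_n\to1$ in probability. As before, the minimax power tends to $\alpha$. ∎
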